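# Pooled Inference on Heterogeneous Thresholds in Panel Data with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In panel threshold regression with effects of size $T^{-\alpha}$, a unit-specific threshold is estimated at rate $\kappa=T^{1-2\alpha}$ and a common threshold at rate $N\kappa$. This paper shows that inference at the faster rate does not require assuming that the threshold is common. We construct a confidence interval for the median, or any other order statistic, of the unit-specific thresholds. It is valid uniformly over all configurations of the thresholds, under heterogeneous slopes, serial correlation and interactive fixed effects. Its length is of order $(N\kappa)^{-1}$ when the thresholds happen to coincide, and adapts to their dispersion otherwise. A lower bound that holds configuration by configuration shows that this adaptation is optimal. We also derive the detection boundary for departures from a common threshold, and a test with a standard normal limit that attains it.

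## 1. Introduction

Applied work with panel threshold regression usually ends with a statement about a level, such as the debt ratio above which growth slows or the degree of openness at which saving and investment separate. Since Hansen (1999), that level has typically been assumed to be the same for all units. The assumption buys a great deal of precision, because every unit is then informative about a single number. It is also hard to defend when the units are as different as countries or firms.

Barassi, Karavias and Zhu (2023), henceforth BKZ, develop the theory on both sides of this choice, allowing for heterogeneous slopes and interactive fixed effects (IFE). In their fully heterogeneous model each threshold is estimated at rate $\kappa=T^{1-2\alpha}$. In their semi-homogeneous model the common threshold is estimated at rate $N\kappa$. They propose an information criterion to choose between the two. Their application selects heterogeneity, and the thresholds are then summarized by the mean and quartiles of the individual estimates, without a measure of uncertainty. It thus appears that the researcher must either impose homogeneity or give up the factor $N$.

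This paper shows that no such choice is needed. First, we construct a confidence interval for any order statistic of the thresholds, with asymptotic coverage that is uniform over all their configurations. Second, we bound its length by an explicit function of the configuration. The bound is of order $(N\kappa)^{-1}$ under a common threshold, and of order $(N\kappa^2)^{-1/3}$ when the thresholds are spread evenly over a fixed interval and $N$ is large relative to $\kappa$. Third, we prove a lower bound for each configuration separately. Under a growth condition on the number of thresholds near the target, the two bounds agree up to a constant whenever pooling gives a polynomial gain over the individual rate. Finally, we show that a fraction $\tau$ of the units, displaced from a common threshold by a distance $\ell\le1/\kappa$, can be detected consistently if $N\kappa\ell\tau^2\to\infty$, and cannot be detected at all if $N\kappa\ell\tau^2\to0$.

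These findings have no counterpart for slopes. A uniformly valid interval for the median slope has length of order at least $N^{-1/4}T^{-1/2}$ even when all slopes are equal, so robustness to heterogeneity costs a factor $N^{1/4}$. Thresholds are different because dispersing them changes the regression function in a way that no shift of a common threshold can imitate. The average regime indicator at a point $u$ is the share of thresholds above $u$, and it can be estimated without deconvolution.

The closest paper is BKZ, whose model we use. Chudik et al. (2017), Miao, Li and Su (2020) and Ditzen, Karavias and Westerlund (2026) allow for common factors but keep a common threshold. Miao, Su and Wang (2020) allow a finite number of threshold groups. Tests for common thresholds or break dates include Chan, Tong and Stenseth (2004), Oka and Perron (2018), Jiang and Kurozumi (2023) and Manner and Otto (2026). To our knowledge, none of these obtains the minimax detection boundary as $N\to\infty$. Joseph and Wolfson (1993) study likelihood estimation of a distribution of change points. For regular coefficients, Okui and Yanagi (2019) and Jochmans and Weidner (2024) correct the distribution of unit-level estimates for noise. Galvao, Hounyo and Lin (2026) study quantiles among the observed units, as we do. They obtain normal inference under a local balance condition and, without it, a worst-case optimal interval of length $T^{-1/2}$.

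Several of our tools are borrowed. That monotonicity permits adaptive confidence sets is known from Dümbgen (2003) and Cai, Low and Xia (2013). Our bisection search is in the spirit of Cai, Chen and Zhu (2024). Spacing weights go back to Priestley and Chao (1972); see also Lewbel and Schennach (2007). Removing bias with products of independent estimates is related to Robins et al. (2008). The lower bound adapts an argument from the analysis of shuffled data (Balle et al., 2019; Feldman, McMillan and Talwar, 2021).

Section 2 introduces the model and Section 3 the procedure. Sections 4 and 5 contain the assumptions and the asymptotic theory. Section 6 tests for a common threshold, and Section 7 concludes. All proofs are in the Appendix.

## 2. A Threshold Model with Unrestricted Heterogeneity

For $i=1,\dots,N$ and $t=1,\dots,T$, let

$$
y_{it}=\beta_i'x_{it}+\delta_i'w_{it}\mathbb I\{q_{it}\le\gamma_i\}+\lambda_i'f_t+\varepsilon_{it},\qquad x_{it}=\mu_i+\Pi_i'f_t+\xi_{it}. \tag{1}
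$$

The $K$-vector $x_{it}$ includes a constant and the threshold variable $q_{it}$, and $w_{it}$ is a known subvector of $x_{it}$. The $m$ factors $f_t$ are unobserved. The thresholds are fixed parameters in a known interval, normalized to $[0,1]$. We call $\gamma=(\gamma_1,\dots,\gamma_N)$ the *configuration* and leave it unrestricted. The threshold effects are of order $\bar\delta=T^{-\alpha}$, and $\kappa=T\bar\delta^2$.

The parameter of interest is the order statistic $Q=\gamma_{(h)}$ for a given rank $h$. The median corresponds to $h=\lceil N/2\rceil$. In the semi-homogeneous model, $Q$ is the common threshold.

Two features of the configuration determine how well $Q$ can be learned. The first is the number of thresholds that would have to move in order to change $Q$ by more than $\ell$. This is $k(\ell)=\min\{k^+(\ell),k^-(\ell)\}$, where

$$
k^+(\ell)=\#\{j\ge h:\gamma_{(j)}\le Q+\ell\},\qquad k^-(\ell)=\#\{j\le h:\gamma_{(j)}\ge Q-\ell\}.
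$$

The second is the number of units whose own data cannot separate their threshold from $Q$. For a fixed even integer $p\ge2$, define a hard and a soft count:

$$
n_0=\#\{i:\kappa|\gamma_i-Q|\le1\},\qquad n=\sum_{i=1}^N(1+\kappa|\gamma_i-Q|)^{-p}.
$$

The corresponding benchmark lengths are

$$
\ell_0=\min\{\ell:\kappa\ell\,k(\ell)^2\ge n_0\},\qquad \ell^*=\min\{\ell:\kappa\ell\,k(\ell)^2\ge n\}. \tag{2}
$$

Since $k$ is nondecreasing and $n_0\le2^pn$, we have $2^{-p}\ell_0\le\ell^*\le\max(1,n/n_0)\,\ell_0$. The two lengths are therefore of the same order when $n=O(n_0)$. This holds if the number of thresholds within $x/\kappa$ of $Q$ is at most $Cx^{p-1}n_0$ for all $x\ge1$.

## 3. Estimation

The procedure uses $\kappa$, $p$, a small constant $c_0>0$, an integer $\nu$ and a cutoff $L=T^\epsilon$. These are restricted in Section 4.

### 3.1 Factor proxies and sample splitting

Divide the units into two halves. For unit $i$, let $\bar x_t$ be the average of the regressors over the half that does not contain $i$, and set $\hat f_t=B'\bar x_t$ for a fixed $K\times m$ matrix $B$. These are the Common Correlated Effects (CCE) proxies of Pesaran (2006), formed from the regressors only, as in BKZ. Define

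$$
\hat z_{it}(g)=(x_{it}',\hat f_t',w_{it}'\mathbb I\{q_{it}\le g\})',\qquad \theta_i=(\beta_i',\lambda_i',\delta_i')'.
$$

The regime is known whenever $q_{it}\notin(0,1]$. Regressing $y_{it}$ on $\hat z_{it}(0)$ over those periods therefore estimates $\theta_i$, up to the normalization of the factors, without knowledge of $\gamma_i$. All slope estimates below are obtained in this way.

Cut the time axis into a fixed number of equal segments and keep every other one. The retained segments are called *folds*. The first is the *initial fold*. The others form $2p+3$ *blocks* of $\nu+2$ folds each: one *pilot block*, followed by two *rounds* of $p+1$ blocks.

Let $\tilde\delta_i$ be the estimate from the initial fold. Period $t$ is *informative* for unit $i$ if $|\tilde\delta_i'w_{it}|\ge c_0\|\tilde\delta_i\|$.

### 3.2 Estimating the regime indicator

Within a block, the first $\nu$ folds give estimates $\hat\delta_i^{(1)},\dots,\hat\delta_i^{(\nu)}$, and the next gives $\hat\theta_i$. The last is the *evaluation fold*. For an informative period in the evaluation fold, a nearly unbiased estimate of $1/\delta_i'w_{it}$ is

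$$
\hat\psi_{it}=\frac1{\tilde\delta_i'w_{it}}\sum_{j=0}^{\nu}\prod_{l=1}^{j}\left(1-\frac{\hat\delta_i^{(l)\prime}w_{it}}{\tilde\delta_i'w_{it}}\right).
$$

Let $s_{it}$ be the distance from $q_{it}$ to the next larger informative value of unit $i$'s threshold variable in that fold, or to $1+2c_0$ if this is nearer. For an interval $I$ and a reference point $g$, define

$$
\hat\rho_i(I,g)=\frac1{|I|}\sum_t s_{it}\,\mathbb I\{q_{it}\in I\}\,\hat\psi_{it}\,\{y_{it}-\hat\theta_i'\hat z_{it}(g)\}, \tag{3}
$$

where the sum is over the informative periods of the evaluation fold. This estimates

$$
\rho_i(I,g)=\frac1{|I|}\int_I\big(\mathbb I\{u\le\gamma_i\}-\mathbb I\{u\le g\}\big)\,du .
$$

The spacings remove the unknown density of $q_{it}$. They keep the bias small even when $I$ is so short that most units have no observation in it.

### 3.3 A bisection search

Suppose that a statistic $S(I)$ tends to be negative for intervals to the left of a target and positive for intervals to its right. Divide the current search interval into quarters $I_1,\dots,I_4$. If $S(I_2)>0$, keep the left half. Otherwise, if $S(I_3)<0$, keep the right half. Otherwise keep the middle half. Repeating this step gives nested intervals, whose limit point is the output of the search.

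The pilot estimate $\tilde\gamma_i$ is the output for the starting interval $[0,1]$ and $S(I)=1/2-\hat\rho_i(I,0)$, computed in the pilot block.

### 3.4 Counting the thresholds below a point

The function $H(u)=\#\{i:\gamma_i<u\}-h+1/2$ changes sign at $Q$. Let $H(I)$ be its average over an interval $I$ with $|I|\le1/\kappa$. Replacing each $\gamma_i$ by $\tilde\gamma_i$ introduces the error $\sum_i\rho_i(I,\tilde\gamma_i)$. Estimating every term of this sum by (3) would remove the bias, but would add noise from all $N$ units. The following product removes the bias and damps the noise from distant units.

Label the blocks of a round $0,\dots,p$, and let $d_i=\kappa\operatorname{dist}(\tilde\gamma_i,I)$. Let $J_i$ be the interval of length $d_i/(2\kappa)$ that adjoins $I$ on the side of $\tilde\gamma_i$. Set

$$
A_i(I)=\begin{cases}
\hat\rho_i^{(0)}(I,\tilde\gamma_i),& d_i\le2,\\[2pt]
\hat\rho_i^{(0)}(I,\tilde\gamma_i)\prod_{l=1}^p\hat\rho_i^{(l)}(J_i,\tilde\gamma_i),&2<d_i\le L,\\[2pt]
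0,&d_i>L.
\end{cases} \tag{4}
$$

If the pilot misclassifies part of $I$, it misclassifies all of $J_i$, and the product has mean close to one. If the pilot is accurate, the product has second moment of order $d_i^{-p}$. Define

$$
\hat H(I)=\sum_{i=1}^N\left[\frac1{|I|}\int_I\mathbb I\{u>\tilde\gamma_i\}\,du-A_i(I)\right]-h+\frac12,
\qquad
\hat\sigma^2(I)=\sum_{i=1}^NA_i(I)^2+M_{|I|}\log T,
$$

where $M_\ell=(\kappa\ell)^{-1}\{1+(T\ell)^{-1}\}$. The last term guards against intervals on which too few observations contribute for a normal approximation.

### 3.5 The confidence interval

The estimator $\hat Q$ is the output of the bisection search with $S=\hat H$ computed in the first round, started from $[\tilde\gamma_{(h)}-L/\kappa,\ \tilde\gamma_{(h)}+L/\kappa]$. A quarter longer than $1/\kappa$ is represented by its central part of length $1/\kappa$.

The second round supplies the endpoints. Let $b_j=2^{1-j}L/\kappa$ and $b_j'=\min(b_j/2,1/\kappa)$, and define

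$$
I_j^+=[\hat Q+b_j-b_j',\ \hat Q+b_j],\qquad I_j^-=[\hat Q-b_j,\ \hat Q-b_j+b_j'].
$$

Fix a level $a\in(0,1/2)$ and let $z=\Phi^{-1}(1-a/2)$. Let $j^+$ be the largest $j\ge0$ such that $\hat H(I_l^+)>z\hat\sigma(I_l^+)$ for all $1\le l\le j$. Define $j^-$ in the same way from the inequalities $\hat H(I_l^-)<-z\hat\sigma(I_l^-)$. The interval is

$$
\mathrm{CI}=[\hat Q-b_{j^-},\ \hat Q+b_{j^+}]. \tag{5}
$$

The tests are run in a fixed sequence, so no correction for multiplicity is needed.

## 4. Assumptions

Throughout, $c$ and $C$ are positive constants that do not depend on $i$, $t$, $N$, $T$ or $\gamma$. The factors are treated as nonrandom, which amounts to conditioning on them. Let $z_{it}(g)$ be $\hat z_{it}(g)$ with $f_t$ in place of $\hat f_t$.

**Assumption H.1 (Factors and Loadings).** i) $f_t$, $\mu_i$, $\Pi_i$, $\beta_i$, $\lambda_i$ and $B$ are bounded. ii) If $\bar\Pi$ is the average of $\Pi_i$ over either half of the units, the smallest singular value of $\bar\Pi B$ is at least $c$.

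**Assumption H.2 (Regressors and Errors).** i) $\varepsilon_{it}=\sigma_{it}e_{it}$, where $\sigma_{it}\in[c,C]$ is a function of $x_{it}$. ii) The $2N$ processes $\{\xi_{it}\}_t$ and $\{e_{it}\}_t$ are mutually independent and have mean zero. They are $\beta$-mixing, with coefficients at most $Ce^{-cj}$ at lag $j$. iii) $\|\xi_{it}\|\le C$, and $E|e_{it}|^j\le C_j$ for every $j$. iv) The covariance matrix of $(e_{i1},\dots,e_{iT})$ has eigenvalues at least $c$.

**Assumption H.3 (Threshold Variable).** Conditionally on $\{\xi_{is}\}_{s\ne t}$, the following hold on $[-2c_0,1+2c_0]$. i) $q_{it}$ has a density bounded by $C$. ii) For every unit vector $v$ within distance $c$ of $\delta_i/\|\delta_i\|$, the measure $P(q_{it}\in du,\ |v'w_{it}|\ge c_0)$ has a density that is at least $c$ and is Lipschitz with constant $C$.

**Assumption H.4 (Full Rank).** In every fold, the time average of $E[z_{it}(0)z_{it}(0)'\mathbb I\{q_{it}\notin(0,1]\}]$ has eigenvalues at least $c$.

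**Assumption H.5 (Shrinking Thresholds and Sample Sizes).** i) $c\bar\delta\le\|\delta_i\|\le C\bar\delta$, where $0<\alpha<1/2$. ii) $N\ge T^{2\alpha+\epsilon_0}$ for some $\epsilon_0>0$, and $N/T^2\to0$. iii) $0<4p\epsilon\le\min(\epsilon_0,1-2\alpha)$, and $\zeta^{\nu+1}\le1/T$, where $\zeta=\min(\kappa,N)^{-1/3}$.

Assumption H.1 is the CCE rank condition, imposed on $m$ given combinations of the averages. The factors need not be stationary. Assumption H.2 imposes strict exogeneity, as in BKZ, and allows serial correlation and heteroskedasticity. Its moment conditions are stronger than theirs.

Assumption H.3 allows the distribution of $q_{it}$ to vary in an unknown way across units and over time. It holds, for example, when $w_{it}=1$ and $\xi_{it}$ is a Markov chain whose transition density is Lipschitz, bounded and bounded away from zero on a large enough set. It excludes kink models.

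Assumption H.5 requires every unit to have a threshold effect, of any sign or direction. The lower bound on $N$ is slightly stronger than the condition $T^\alpha/\sqrt N\to0$ in BKZ. The upper bound makes the bias of the spacing weights negligible. Part iii) holds for fixed $\epsilon$ small enough and fixed $\nu$ large enough. Only the order of $\kappa$ matters. Since the proofs condition on the initial fold, it may be replaced by the median of $T\|\tilde\delta_i\|^2$.

## 5. Asymptotic Theory

Limits are taken as $(N,T)\to\infty$. They are uniform over all data generating processes that satisfy the assumptions with given constants. Theorem 1 establishes coverage, Theorem 2 bounds the length, and Theorem 3 gives the lower bound.

**Theorem 1.** *Under Assumptions H.1–H.5,*

$$
\liminf\ \inf_{\gamma\in[0,1]^N}\ \min_{1\le h\le N}P(\gamma_{(h)}\in\mathrm{CI})\ge1-a .
$$

No group structure, smoothness or balance is imposed on the thresholds.

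**Theorem 2.** *Under Assumptions H.1–H.5, $|\mathrm{CI}|\le4L/\kappa$. Along any sequence of configurations and ranks with $\kappa\ell^*L^p\to0$,*

$$
|\hat Q-Q|=O_p(\ell^*)\qquad\text{and}\qquad|\mathrm{CI}|=O_p(\ell^*).
$$

If the threshold is common and $Q$ is the median, then $n=N$ and $k(\ell)\ge N/2$, so that $\ell^*\le4/(N\kappa)$. The interval then has the order of length that BKZ obtain by imposing homogeneity. The same order holds if only a fixed share of the units have the threshold $Q$, provided that a fixed share of them lie on each side of rank $h$. The other thresholds may be arbitrary.

If the thresholds are equally spaced over an interval of length $s$, then (2) gives the following orders for the median.

| Spread $s$ | Order of $\ell^*$ and $\ell_0$ |
|---|---|
| $s\le(N\kappa)^{-1}$ | $(N\kappa)^{-1}$ |
| $(N\kappa)^{-1}\le s\le\kappa^{-1}$ | $\{s^2/(N\kappa)\}^{1/3}$ |
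| $\kappa^{-1}\le s\le N/\kappa$ | $\{s/(N\kappa^2)\}^{1/3}$ |

The two rates in BKZ are the endpoints of this range, and the procedure does not use $s$. The condition of Theorem 2 holds whenever $s=o\{N/(\kappa L^{3p})\}$. For example, let $N=T$ and $\alpha=1/4$. An individual threshold is located to within $T^{-1/2}$. The interval for the median has length of order $T^{-2/3}$ if $s=1$, and $T^{-3/2}$ if $s=0$.

The benchmark lengths do not depend on the order in which the units are listed, and the lower bound is stated accordingly. Let $\bar P_\gamma$ be the law of the data when the entries of $\gamma$ are assigned to the units by a uniformly random permutation.

**Theorem 3.** *Let Assumptions H.1–H.5 hold with i.i.d. $N(0,1)$ errors, and let the units be identical in distribution apart from their thresholds. Let $\mathcal C$ be any interval that covers $\gamma_{(h)}$ with probability at least $1-a$ at every configuration. It may use the factors and all parameters other than $\gamma$. For each $\eta>0$ there is a constant $c_\eta>0$ such that, at every configuration with $Q\in[1/\kappa,1-1/\kappa]$,*

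$$
\bar P_\gamma\big\{|\mathcal C|\ge c_\eta\min(\ell_0,1/\kappa)\big\}\ge1-2a-\eta .
$$

The bound applies even to an interval designed to be short at one particular set of threshold values. When $n=O(n_0)$, Theorems 2 and 3 show that (5) is optimal up to a constant if $\kappa\ell^*L^p\to0$. In the remaining case, where pooling can gain little, it is optimal up to the factor $T^{(p+1)\epsilon}$. The exponent $\epsilon$ can be chosen arbitrarily small.

For comparison, suppose that slopes $\vartheta_i$ are observed with independent $N(0,1/T)$ errors. Draw each $\vartheta_i$ equal to $u$ with probability $2/3$ and to $-2u$ otherwise. The median moves from $0$ to $u$, while the $\chi^2$ divergence from $\vartheta_i=0$ is $O(T^2u^4)$ per unit. This gives the bound $N^{-1/4}T^{-1/2}$ quoted in the Introduction.

## 6. Testing the Null Hypothesis of a Common Threshold

Consider $H_0:\gamma_1=\dots=\gamma_N$. For a distance $\ell\le1/\kappa$, measure the departure from $H_0$ by

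$$
\Delta_\ell=\min_g\frac1N\sum_{i=1}^N\min\left(\frac{|\gamma_i-g|}{\ell},1\right).
$$

If a fraction $\tau\le1/2$ of the units is displaced from a common value by at least $\ell$, then $\Delta_\ell\ge\tau$.

Let $\hat Q$ be the estimator of the median. Using two blocks of the second round, define

$$
U_i=\hat\rho_i^{(0)}\big([\hat Q,\hat Q+\ell],\hat Q\big)-\hat\rho_i^{(1)}\big([\hat Q-\ell,\hat Q],\hat Q\big),
\qquad
t_\ell=\frac{\sum_iU_i}{(\sum_iU_i^2)^{1/2}} .
$$

The test rejects if $t_\ell>\Phi^{-1}(1-a)$.

**Theorem 4.** *Let Assumptions H.1–H.5 hold, with $\ell\le1/\kappa$ and $N\kappa\ell\to\infty$.*

*i) Under $H_0$, $t_\ell\xrightarrow{d}N(0,1)$.*

*ii) If $N\kappa\ell\Delta_\ell^2\to\infty$, then $t_\ell\xrightarrow{p}\infty$.*

*iii) If the errors are i.i.d. $N(0,1)$ and $N\kappa\ell\tau^2\to0$, every test of asymptotic level $a$ has worst-case power at most $a+o(1)$ over $\{\Delta_\ell\ge\tau\}$. This holds even if the factors and all parameters other than $\gamma$ are known.*

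A fixed share of displaced units is thus detected once the displacement is of larger order than $(N\kappa)^{-1}$, which is the order of the pooled estimator's own sampling error. At the other extreme, displacements of size $1/\kappa$ are detected once the number of displaced units is of larger order than $\sqrt N$.

The proof of iii), with $\ell=1/\kappa$, also shows that the *mean* threshold can be shifted by any amount $o\{1/(\kappa\sqrt N)\}$ without detection. No uniformly valid interval for the mean can therefore have length $o_p\{1/(\kappa\sqrt N)\}$, even when the threshold is common. The median retains the pooled rate, and the mean does not.

## 7. Conclusion

In a heterogeneous panel with IFE, the common-threshold assumption is not needed for pooled precision. One interval is valid for every configuration of the thresholds and adapts its length to the configuration at hand. The assumption itself can be tested at the rate at which a common threshold is estimated.

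The results concern orders of magnitude. Sample splitting makes the constants large, and we make no claim about performance in panels as short as those in typical applications. Reducing the splitting, allowing units without a threshold effect, and relaxing $N/T^2\to0$ are left for future research.

## Appendix: Proofs

### A.1 Preliminaries

Write $\|\cdot\|_j$ for the $L^j$ norm. Constants may depend on $j$, $p$ and $\nu$, and $T$ is taken large. We drop the index $i$ when one unit is considered.

*Independence of the folds.* The folds are separated by gaps of order $T$. By H.2, their joint law is within total variation distance $CNe^{-cT}$ of the law under which they are independent with the same marginals. We work under the latter. Assumption H.3 then holds within each fold, because its bounds are preserved by averaging over the other periods.

*Moment bounds.* Residuals and estimates of $\delta_i$ are invariant to nonsingular affine transformations of the proxies. By H.1 we may therefore take $\hat f_t=f_t+\eta_t$, where $\eta_t$ is a bounded linear transformation of the average of the $\xi$'s in the other half.

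We use Rosenthal's inequality for mixing sequences (Doukhan, 1994, Section 1.4.1, Theorem 2). It implies that a centered, geometrically mixing sequence $Y_t$ with uniformly bounded moments of all orders satisfies $\|\sum_t\omega_tY_t\|_j\le C(\sum_t\omega_t^2)^{1/2}$ for nonrandom $\omega_t$. Together with independence across units, this gives

$$
\Big\|\sum_t\omega_te_{it}\Big\|_j+\sqrt N\,\Big\|\sum_t\omega_t\eta_t\Big\|_j\le C\Big(\sum_t\omega_t^2\Big)^{1/2}. \tag{6}
$$

*Slope estimates.* Consider a fold of length $T_0$, and let the sums in this paragraph run over its periods with $q_t\notin(0,1]$. Write $z_t=z_t(0)$, $\Sigma=T_0^{-1}\sum z_tz_t'$ and $\hat\Sigma=T_0^{-1}\sum\hat z_t\hat z_t'$. Then

$$
\hat\theta-\theta=\hat\Sigma^{-1}T_0^{-1}\sum\hat z_t(\varepsilon_t-\lambda'\eta_t).
$$

Let $\pi_T=(NT)^{-1/2}+N^{-1}$. Since $\eta_t$ is independent of the unit's own data, (6) shows that the averages of $z_t\eta_t'$, $\eta_t\varepsilon_t$ and $\eta_t\eta_t'$ have $L^j$ norms at most $C\pi_T$. Also $\|\Sigma-E\Sigma\|_j\le CT^{-1/2}$. By H.4, with probability $1-O(T^{-j})$ for every $j$, both $\Sigma$ and $\hat\Sigma$ have eigenvalues at least $c/2$.

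Define $\theta^\circ=\theta+\Sigma^{-1}T_0^{-1}\sum z_t\varepsilon_t$ if $\Sigma$ meets this eigenvalue bound, and $\theta^\circ=\theta$ otherwise. Replace $\hat\theta$ by $\theta^\circ$ whenever either matrix fails the bound. With probability tending to one, this changes no estimate for any unit. After the replacement,

$$
E(\theta^\circ\mid\text{regressors})=\theta,\qquad\|\theta^\circ-\theta\|_j\le CT^{-1/2},\qquad\|\hat\theta-\theta^\circ\|_j\le C\pi_T. \tag{7}
$$

By H.5, $\min(\kappa,N\bar\delta^2)\ge L^{4p}$, and hence

$$
\pi_T/\bar\delta=N^{-1/2}\{\kappa^{-1/2}+(N\bar\delta^2)^{-1/2}\}\le2N^{-1/2}L^{-4}. \tag{8}
$$

By (7), (8) and Markov's inequality, $\max_i\|\tilde\delta_i-\delta_i\|\le\zeta\bar\delta$ with probability tending to one. From now on we condition on an initial fold with this property. In informative periods, $|\tilde\delta'w_t|\asymp\bar\delta$, and $\chi_t=1-\delta'w_t/\tilde\delta'w_t$ satisfies $|\chi_t|\le C\zeta$. All intervals used by the procedure lie in $[-c_0,1+c_0]$.

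### A.2 Spacings and block statistics

Fix a unit and an evaluation fold, and put $s_t=0$ in uninformative periods. Let $D(u)$ be the distance from $u$ to the next larger informative value of $q$, or to $1+2c_0$ if this is nearer. Let $D_{-t}(u)$ be the same distance with period $t$ omitted.

**Lemma 1.** *Let $I=(u_1,u_2]\subset[-c_0,1+c_0]$ have length $\ell$, let $\mathbb I_t=\mathbb I\{q_t\in I\}$, and let $j\ge1$.*

*i) $\|D(u)\|_j\le C/T$ and $E(s_t^j\mathbb I_t)\le C\ell T^{-j}$.*

*ii) $\sum_ts_t\mathbb I_t=\ell+D(u_2)-D(u_1)$, and $E\sum_ts_t\mathbb I_t=\ell\{1+O(1/T)\}$.*

*iii) For $r=1,2$, $E(\sum_ts_t^r\mathbb I_t)^j\le C\{(\ell T^{1-r})^j+\ell T^{1-rj}\}$. Moreover, $E\sum_ts_t^2\mathbb I_t\ge c\ell/T$.*

*Proof.* Conditioning on one period at a time, H.3 gives $P(D_{-t}(u)>x)\le e^{-cTx}$. Let $\varphi_t$ be the conditional density in H.3 ii), with $v=\tilde\delta/\|\tilde\delta\|$. Then

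$$
E(s_t^j\mathbb I_t)=\int_IE\{\varphi_t(u)D_{-t}(u)^j\}\,du,
$$

and i) follows.

The identity in ii) is a telescoping sum. For the expectation, decompose the event that $(u,1+2c_0)$ contains an informative value according to which period supplies the smallest one:

$$
1-O(e^{-cT})=\sum_tE\int_0^{D_{-t}(u)}\varphi_t(u+x)\,dx .
$$

By the Lipschitz condition, the right side differs from $\sum_tE\{\varphi_t(u)D_{-t}(u)\}$ by at most $C\sum_tE\,D_{-t}(u)^2\le C/T$. Integrating over $I$ proves ii).

For every informative value in $I$ except the largest, $s_t^r=r\int_{q_t}^{q_t+s_t}D(u)^{r-1}du$. These ranges are disjoint subsets of $I$. Hence

$$
\sum_ts_t^r\mathbb I_t\le r\int_ID(u)^{r-1}du+\Big(\sum_ts_t^{rj}\mathbb I_t\Big)^{1/j},
$$

and the upper bound in iii) follows from i) and Minkowski's inequality. Finally, by Cauchy–Schwarz, $E\sum s_t^2\mathbb I_t\ge(E\sum s_t\mathbb I_t)^2/E\sum\mathbb I_t\ge c\ell/T$. ∎

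**Lemma 2.** *Fix a block, nonrandom intervals $I_i$ of lengths $\ell_i\le1$, and nonrandom points $g_i$. Write $\hat\rho_i=\hat\rho_i(I_i,g_i)$, $\rho_i=\rho_i(I_i,g_i)$ and $v_i=(\kappa\ell_i)^{-1}+\rho_i^2$. There are variables $\rho_i^\circ$, each depending only on unit $i$'s data in the block, with the following properties.*

*i) $|E\rho_i^\circ-\rho_i|\le C|\rho_i|/T$.*

*ii) $\operatorname{Var}\rho_i^\circ\ge c/(\kappa\ell_i)$, $E\rho_i^{\circ2}\asymp v_i$, and $E\rho_i^{\circ4}\le Cv_i^2\{1+(T\ell_i)^{-1}\}$.*

*iii) If all $\ell_i\le L/\kappa$, then for any nonrandom $\omega_i$,*

$$
\|\hat\rho_i-\rho_i^\circ\|_2^2\le\frac{Cv_i}N,\qquad\Big\|\sum_i\omega_i(\hat\rho_i-\rho_i^\circ)\Big\|_2^2\le\frac C{L^2}\sum_i\omega_i^2v_i .
$$

*iv) If $\ell_i\ge1/\kappa$, then $\|\hat\rho_i-\rho_i\|_j\le C\{(\kappa\ell_i)^{-1/2}+\zeta\}$ for every $j$.*

*Proof.* Let $r_t=\mathbb I\{q_t\le\gamma\}-\mathbb I\{q_t\le g\}$. Within $I$, this equals a fixed sign on a subinterval of length $\ell|\rho|$ and is zero elsewhere. Construct $\psi_t^\circ$ as $\hat\psi_t$, with each slope estimate replaced by its version in (7). Define

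$$
\rho^\circ=\ell^{-1}\sum_ts_t\mathbb I_t\psi_t^\circ u_t^\circ,\qquad u_t^\circ=\delta'w_tr_t-(\theta^\circ-\theta)'z_t(g)+\varepsilon_t .
$$

By (7) and (8), $|\psi_t^\circ|+|\hat\psi_t|\le W/\bar\delta$ and $|\hat\psi_t-\psi_t^\circ|\le W\pi_T/\bar\delta^2$ in all informative periods. Here $W$ is independent of the evaluation fold and has bounded moments of every order.

i) Given the regressors, the $\nu+2$ folds have independent errors. Therefore

$$
E(\psi_t^\circ u_t^\circ\mid\text{regressors})=r_t(1-\chi_t)\sum_{j=0}^\nu\chi_t^j=r_t(1-\chi_t^{\nu+1}).
$$

Since $|\chi_t|^{\nu+1}\le C/T$, the claim follows from Lemma 1 ii) applied to the subinterval on which $r_t\ne0$.

ii) Condition first on everything except the errors of the evaluation fold. Applying (6) and (7) to the three terms of $u_t^\circ$ gives, for $j=2,4$,

$$
\ell^jE|\rho^\circ|^j\le C\Big\{E\Big(\sum s_t\mathbb I_t|r_t|\Big)^j+\kappa^{-j/2}E\Big(\sum s_t\mathbb I_t\Big)^j+\bar\delta^{-j}E\Big(\sum s_t^2\mathbb I_t\Big)^{j/2}\Big\}. \tag{9}
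$$

Lemma 1 iii) and $\kappa\le T$ yield both upper bounds.

By H.2, the variance under the same conditioning is at least $c\ell^{-2}\sum s_t^2\mathbb I_t\psi_t^{\circ2}$. Given the regressors, $E\psi_t^{\circ2}\ge(E\psi_t^\circ)^2\ge c\bar\delta^{-2}$. Lemma 1 iii) then gives $\operatorname{Var}\rho^\circ\ge c/(\kappa\ell)$. Together with i), this gives $E\rho^{\circ2}\ge cv$.

iii) We have

$$
\hat\rho-\rho^\circ=\ell^{-1}\sum_ts_t\mathbb I_t\big\{(\hat\psi_t-\psi_t^\circ)u_t^\circ-\hat\psi_t(\hat\theta-\theta^\circ)'z_t(g)-\hat\psi_t\hat\lambda'\eta_t\big\}.
$$

By the calculation in (9), the first two terms have $L^2$ norm at most $C(\pi_T/\bar\delta)(1+\sqrt v)$. Since $v\ge1/L$, (8) bounds this by $CN^{-1/2}L^{-1}\sqrt v$. By the triangle and Cauchy–Schwarz inequalities, these terms satisfy both claims.

Write the third term as $-\sum_t\eta_t'G_{it}$, and condition on the other folds. Within one half of the units, the $G_{it}$ are independent across $i$ and independent of $\eta_t$. By Lemma 1 i),

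$$
E\|G_{it}\|\le\frac{W_i}{T\bar\delta},\qquad E\|G_{it}\|^2\le\frac{W_i^2}{T^2\bar\delta^2\ell_i},
$$

where the $W_i$ have bounded moments. Summing over one half and using (6),

$$
E\Big|\sum_t\eta_t'\sum_i\omega_iG_{it}\Big|^2\le\frac CN\Big\{\sum_i\frac{\omega_i^2}{\kappa\ell_i}+\frac1\kappa\Big(\sum_i|\omega_i|\Big)^2\Big\}\le C\Big(\frac1N+\frac L\kappa\Big)\sum_i\omega_i^2v_i .
$$

For a single unit, the middle expression is at most $Cv_i/N$. Since $N^{-1}+L/\kappa\le2L^{-2}$, adding the two halves proves iii).

iv) By (7) and (8), $\max_t|\hat\psi_t\delta'w_t-1|$ and $\|\hat\theta-\theta\|/\bar\delta$ have $L^j$ norms at most $C\zeta$. By Lemma 1, $\ell^{-1}\sum s_t\mathbb I_tr_t-\rho$ has norm at most $C/(T\ell)$, and $\ell^{-1}\sum s_t\mathbb I_t$ has bounded norm. By (6) and Lemma 1 iii), the terms in $\varepsilon_t$ and $\eta_t$ have norm at most $C(\kappa\ell)^{-1/2}$. ∎

### A.3 The pilot estimates and the count

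Suppose that the current interval of the bisection search contains the target. Suppose also that $S$ has the correct strict sign on each of $I_2$ and $I_3$ that lies on one side of the target. Checking the four possible positions of the target shows that the next interval also contains it.

At each step, the possible intervals have their left endpoints on a grid whose mesh is half their length. At most three of them contain the target. Thus the following holds.

**(B)** The probability that the target has been lost by a given step is at most six times the sum, over the preceding steps, of the largest probability of a wrong sign. The maximum is over quarters that lie on one side of the target and within four times their length of it.

Let $X_i=\kappa|\tilde\gamma_i-\gamma_i|$. By Lemma 2 iv), a wrong sign on a quarter of length $\ell\ge1/\kappa$ has probability at most $C\{(\kappa\ell)^{-j/2}+\zeta^j\}$. By (B), $P(X_i>x)\le C(x^{-j/2}+\zeta^j\log\kappa)$ for $x\ge8$ and every $j$. Since $X_i\le\kappa$ and $\zeta$ is polynomially small in $T$, all moments of $X_i$ are bounded. Consequently,

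$$
P\big(\max_iX_i\le L\big)\to1,\qquad\tilde n:=\sum_i\frac{(1+X_i)^{2p}}{(1+\kappa|\gamma_i-Q|)^p}=O_p(n). \tag{10}
$$

We now condition also on a pilot block with $\max_iX_i\le L$. Then $|\tilde\gamma_{(h)}-Q|\le L/\kappa$, and so $|\hat Q-Q|\le2L/\kappa$.

**Lemma 3.** *In either round, for each nonrandom interval $I$ of length $\ell\le1/\kappa$, there is a number $V$ such that:*

*i) $E\{\hat H(I)-H(I)\}^2+E\sum_iA_i(I)^2\le CV$;*

*ii) $V\le C(\kappa\ell)^{-1}\{2+\kappa\operatorname{dist}(Q,I)\}^p\,\tilde n$;*

*iii) $P[\hat H(I)-H(I)>z\hat\sigma(I)]\le a/2+o(1)$, and likewise for $H(I)-\hat H(I)$, uniformly in $I$.*

*Proof.* Write $\rho_i=\rho_i(I,\tilde\gamma_i)$, so that $\hat H(I)-H(I)=\sum_i(\rho_i-A_i)$. Units with $d_i>L$ have $\rho_i=A_i=0$ and can be ignored. For the others, let $A_i^\circ$ be (4) with each factor replaced by its version in Lemma 2, and let $V_i$ be the product of the corresponding $v_i$'s. Put $V=\sum_iV_i$. The $A_i^\circ$ are independent across $i$, and their factors are independent across blocks.

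*Bias.* If $\rho_i=0$, then $EA_i^\circ=0$ by Lemma 2 i). If $\rho_i\ne0$ and $d_i>2$, then $J_i$ lies between $\tilde\gamma_i$ and $\gamma_i$, so $\rho_i(J_i,\tilde\gamma_i)^p=1$. In all cases, therefore, $|EA_i^\circ-\rho_i|\le C|\rho_i|/T$ and $\rho_i^2\le V_i$. Hence

$$
\Big|\sum_i(EA_i^\circ-\rho_i)\Big|\le CT^{-1}\sqrt{NV}=o(\sqrt V). \tag{11}
$$

*Moments.* The $v_i$ attached to $I$ is at most $2/(\kappa\ell)$. The one attached to $J_i$ is at most $2$, and $T|J_i|\ge1$. Lemma 2 ii) gives

$$
\operatorname{Var}A_i^\circ\asymp EA_i^{\circ2}\asymp V_i,\qquad EA_i^{\circ4}\le CM_\ell V_i. \tag{12}
$$

For the lower bound on the variance, condition on blocks $1,\dots,p$.

*Estimated factors.* Replace the factors of $A_i$ by those of $A_i^\circ$ one block at a time. At each replacement, apply Lemma 2 iii) conditionally on the other blocks, with $\omega_i$ equal to the product of the other factors. The second moment of $\omega_i$ is at most a constant times the product of their $v_i$'s. This gives

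$$
E\Big\{\sum_i(A_i-A_i^\circ)\Big\}^2\le\frac{CV}{L^2},\qquad E\sum_i(A_i-A_i^\circ)^2\le\frac{CV}N. \tag{13}
$$

Part i) follows from (11)–(13).

For ii), the $v_i$ attached to $J_i$ equals $2/d_i+\rho_i(J_i,\tilde\gamma_i)^2$. The second term vanishes unless $X_i\ge d_i/2$. Thus $V_i\le C(\kappa\ell)^{-1}\{(1+X_i)/(1+d_i)\}^p$, which is also true when $d_i\le2$. By the triangle inequality,

$$
1+\kappa|\gamma_i-Q|\le(1+X_i)(1+d_i)\{2+\kappa\operatorname{dist}(Q,I)\},
$$

and ii) follows.

For iii), first suppose that $V\le M_\ell\sqrt{\log T}$. Since $\hat\sigma^2\ge M_\ell\log T$, part i) and Chebyshev's inequality show that the probability tends to zero.

Otherwise, (12) gives $\sum_iEA_i^{\circ4}\le CV^2/\sqrt{\log T}$. Lyapunov's theorem then applies to $\sum_i(A_i^\circ-EA_i^\circ)$, and $\sum_iA_i^{\circ2}/\sum_iEA_i^{\circ2}\to1$ in probability. By (11) and (13), $\hat H(I)-H(I)$ divided by $(\sum_i\operatorname{Var}A_i^\circ)^{1/2}$ is asymptotically standard normal, and $\hat\sigma^2\ge\{1-o_p(1)\}\sum_i\operatorname{Var}A_i^\circ$. This proves iii). ∎

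### A.4 Proof of Theorem 1

Condition on the first round, so that the intervals $I_j^\pm$ are nonrandom. Recall that $Q\le\hat Q+b_0$. If $Q>\hat Q+b_{j^+}$, then $j^+\ge1$, and the first index $j^*\ge1$ with $\hat Q+b_{j^*}\le Q$ satisfies $j^*\le j^+$. Hence $\hat H(I_{j^*}^+)>z\hat\sigma(I_{j^*}^+)$.

The index $j^*$ is nonrandom under the conditioning, and $H(I_{j^*}^+)<0$ because this interval lies to the left of $Q$. By Lemma 3 iii), the event has probability at most $a/2+o(1)$. The lower endpoint is treated symmetrically. The events excluded in A.1 and (10) have probability $o(1)$, uniformly in $\gamma$ and $h$. ∎

### A.5 Proof of Theorem 2

The bound $4L/\kappa$ holds by construction. Write $k=k(\ell^*)$, so that $k^2\ge n/(\kappa\ell^*)$. We have $H(u)\ge k/2$ for $u>Q+\ell^*$, and $H(u)\le-k/2$ for $u<Q-\ell^*$. Define

$$
e(\ell)=\frac{(2+4\kappa\ell)^p\,\ell^*}{\min(\ell,1/\kappa)}.
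$$

For $R\ge1$, summing over any geometric grid of ratio two in $[R\ell^*,2L/\kappa]$ gives

$$
\sum e(\ell)\le C(R^{-1}+\kappa\ell^*L^p)=CR^{-1}+o(1). \tag{14}
$$

*The estimator.* Consider a quarter of length $\ell\ge2\ell^*$ that lies on one side of $Q$ and within $4\ell$ of it. The sign of $H$ is constant on the interval used to compute $\hat H$, and at least half of that interval is farther than $\ell^*$ from $Q$. The average of $H$ over it is thus at least $k/4$ in absolute value. By Lemma 3 i) and ii), a wrong sign has probability at most $CV/k^2\le C(\tilde n/n)e(\ell)$. Now (B), (10) and (14) give $|\hat Q-Q|=O_p(\ell^*)$.

*The interval.* Condition on the first round, and consider $j$ with $b_j\ge4\max(|\hat Q-Q|,\ell^*)$. Then $I_j^+$ lies beyond $Q+\ell^*$ and within $2b_j$ of $Q$, and its length is at least $\ell^*$. In particular, $H(I_j^+)\ge k/2$.

Since $\ell^*\le1/\kappa$, we have $k\le n_0\le2^pn$, and so $n\kappa\ell^*\ge4^{-p}$. Therefore

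$$
\frac{M_{b_j'}\log T}{k^2}\le\Big(\frac1n+\frac1{nT\ell^*}\Big)\log T\le4^p(\kappa\ell^*+\bar\delta^2)\log T\to0 .
$$

Test $j$ can thus fail only if $|\hat H-H|>k/4$ or $z^2\sum_iA_i^2>k^2/32$. By Lemma 3 and Markov's inequality, this has probability at most $C(\tilde n/n)e(b_j)$.

By (14), all tests with $b_j\ge R\max(|\hat Q-Q|,\ell^*)$ succeed except with probability $C(\tilde n/n)\{R^{-1}+o(1)\}$, for any $R\ge4$. Hence $b_{j^+}=O_p(\ell^*)$. The same argument applies to $b_{j^-}$. ∎

### A.6 Proof of Theorem 3

Let $P_u$ be the law of one unit's data when its threshold is $u$. Fix $g$, and consider $u$ in the set $\mathcal U=[g,g+2/\kappa]\cap[0,1]$. Let $\mathcal L_u=dP_u/dP_g$ and $\underline{\mathcal L}=\inf_{u\in\mathcal U}\mathcal L_u$.

**Lemma 4.** *With i.i.d. $N(0,1)$ errors, $\varrho:=E_g\underline{\mathcal L}\ge c$. For $u\le u'$ in $\mathcal U$,*

$$
E_g\big\{(\mathcal L_{u'}-\mathcal L_u)^2/\underline{\mathcal L}\big\}\le C\kappa(u'-u).
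$$

*Proof.* Let $\Lambda(u)=\sum_t(\delta'w_t)^2\mathbb I\{g<q_t\le u\}$, $\Lambda=\Lambda(g+2/\kappa)$ and $v=\Lambda(u')-\Lambda(u)$. Given the regressors, $\log\mathcal L_u$ has independent Gaussian increments, with variance $\Lambda(u)$ and mean $-\Lambda(u)/2$. Doob's inequality for the submartingale $1/\mathcal L_u$ gives $E\underline{\mathcal L}^{-2}\le4e^{3\Lambda}$. Direct calculation gives

$$
E(\mathcal L_{u'}-\mathcal L_u)^4=e^{6\Lambda(u)}(e^{6v}-4e^{3v}+6e^v-3)\le21v^2e^{6\Lambda}.
$$

By Cauchy–Schwarz, the expectation in the lemma, taken given the regressors, is at most $10ve^{5\Lambda}$.

Each period adds at most $C\bar\delta^2$ to $\Lambda$. Conditioning on one period at a time, H.3 i) gives $Ee^{5\Lambda}\le(1+C\bar\delta^2/\kappa)^T\le C$. Conditioning on all periods other than $t$ gives $E(\mathbb I\{u<q_t\le u'\}e^{5\Lambda})\le C(u'-u)$. Summing over $t$ yields $E(ve^{5\Lambda})\le C\kappa(u'-u)$. Finally, $\varrho\ge(E_g\underline{\mathcal L}^{-2})^{-1/2}\ge c$. ∎

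**Lemma 5.** *A group of $r$ otherwise identical units has thresholds in $\mathcal U$, and its data are listed in uniformly random order. Moving one threshold from $u$ to $u'\in\mathcal U$ changes the law of the list by at most $C\kappa|u'-u|/r$ in $\chi^2$ divergence.*

*Proof.* Define the probability measure $P_*$ by $dP_*=\varrho^{-1}\underline{\mathcal L}\,dP_g$. Every threshold in $\mathcal U$ gives a law that dominates $\varrho P_*$. Each of the $r-1$ unmoved units can therefore be generated by drawing from $P_*$ with probability $\varrho$, and from a residual law otherwise.

Reveal which of them were drawn from residual laws, together with their data. This information has the same law under both hypotheses, and revealing it can only increase the divergence. What remains is a randomly ordered list $Y_0,\dots,Y_M$, consisting of the moved unit and $M\sim\mathrm{Bin}(r-1,\varrho)$ draws from $P_*$.

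Let $\phi=dP_u/dP_*$ and $\phi'=dP_{u'}/dP_*$. Relative to $P_*^{\otimes(M+1)}$, the list has density $(M+1)^{-1}\sum_j\phi(Y_j)\ge\varrho$ before the move, and $(M+1)^{-1}\sum_j\phi'(Y_j)$ after it. The variables $(\phi'-\phi)(Y_j)$ are independent and centered under $P_*$. Given $M$, the divergence is therefore at most

$$
\frac{E_*(\phi'-\phi)^2}{\varrho(M+1)}=\frac{E_g\{(\mathcal L_{u'}-\mathcal L_u)^2/\underline{\mathcal L}\}}{M+1}.
$$

The result follows from Lemma 4 and $E(M+1)^{-1}\le1/(\varrho r)$. ∎

To prove the theorem, let $\ell=c_1\min(\ell_0,1/\kappa)$ with $c_1\le1/2$, and write $k=k(\ell)$. Since $\ell\le\ell/(2c_1)<\ell_0$, definition (2) and the monotonicity of $k(\cdot)$ give $\kappa\ell k^2\le2c_1n_0$. Suppose that $k=k^+(\ell)$; the other case is symmetric.

Move the $k$ thresholds $\gamma_{(h)},\dots,\gamma_{(h+k-1)}$ to $Q+\ell$. The new configuration $\gamma'$ has $\gamma'_{(h)}=Q+\ell$. Take $\mathcal U=[Q-1/\kappa,Q+1/\kappa]$, and divide the $n_0$ units with thresholds in $\mathcal U$ into $k$ groups. Each group contains one moved unit and has at least $n_0/(2k)$ members.

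Shuffle within each group. The groups are independent, so by Lemma 5 the total $\chi^2$ divergence is at most

$$
\exp(C\kappa\ell k^2/n_0)-1\le e^{2Cc_1}-1 .
$$

A further uniform permutation of all units produces $\bar P_\gamma$ and $\bar P_{\gamma'}$, and cannot increase the divergence. For $c_1$ small enough, these two laws are within total variation distance $\eta$. Under $\bar P_\gamma$, the interval $\mathcal C$ then contains both $Q$ and $Q+\ell$ with probability at least $1-2a-\eta$. ∎

### A.7 Proof of Theorem 4

Condition on the first round. Let $U_i^\circ$ be $U_i$ with both terms replaced by their versions in Lemma 2. That lemma gives

$$
EU_i^\circ=\{1+O(1/T)\}\min\big(|\gamma_i-\hat Q|/\ell,\,1\big),\qquad\operatorname{Var}U_i^\circ\asymp EU_i^{\circ2}\asymp(\kappa\ell)^{-1},
$$

and $EU_i^{\circ4}\le C(\kappa\ell)^{-2}\{1+(T\ell)^{-1}\}$. Put $V=N/(\kappa\ell)$. By Lemma 2 iii), $\sum_i(U_i-U_i^\circ)=o_p(\sqrt V)$ and $\sum_i(U_i-U_i^\circ)^2=o_p(V)$.

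i) Under $H_0$ we have $\ell^*\le4/(N\kappa)$, so Theorem 2 applies and $|\hat Q-Q|=O_p\{1/(N\kappa)\}$. Thus $\sum_iEU_i^\circ=O_p\{1/(\kappa\ell)\}=o_p(\sqrt V)$ and $\sum_i(EU_i^\circ)^2=o_p(V)$. Moreover,

$$
V^{-2}\sum_iEU_i^{\circ4}\le C\{N^{-1}+(NT\ell)^{-1}\}\to0 .
$$

Lyapunov's theorem applies to the numerator of $t_\ell$, and $\sum_iU_i^2/\sum_i\operatorname{Var}U_i^\circ\to1$ in probability. This proves i).

ii) Whatever the value of $\hat Q$, we have $\sum_iEU_i^\circ\ge N\Delta_\ell/2$. The centered numerator and the denominator of $t_\ell$ are both $O_p(\sqrt V)$. The claim follows because $N\Delta_\ell/\sqrt V=(N\kappa\ell\Delta_\ell^2)^{1/2}\to\infty$.

iii) Let $g=1/2$ and $\tau'=\max(2\tau,N^{-2/3})$. Then $\tau'\to0$, $N\tau'\to\infty$ and $N\kappa\ell\tau'^2\to0$. Draw the thresholds independently, equal to $g+\ell$ with probability $\tau'$ and to $g$ otherwise. With probability tending to one, the displaced fraction lies in $[\tau,1/2]$, and then $\Delta_\ell\ge\tau$.

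Since $\underline{\mathcal L}\le\mathcal L_g=1$, Lemma 4 bounds the $\chi^2$ divergence of each unit's mixture law from $P_g$ by $C\tau'^2\kappa\ell$. The divergence for the whole panel is at most $\exp(CN\kappa\ell\tau'^2)-1\to0$. The average power of any test under this prior therefore exceeds its rejection probability under the common threshold $g$ by at most $o(1)$. ∎

## References

Balle, B., Bell, J., Gascón, A., Nissim, K., 2019. The privacy blanket of the shuffle model. *Advances in Cryptology, CRYPTO 2019*.

Barassi, M., Karavias, Y., Zhu, C., 2023. Threshold regression in heterogeneous panel data with interactive fixed effects. arXiv preprint.

Cai, T.T., Chen, R., Zhu, Y., 2024. Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. *Annals of Statistics* 52.

Cai, T.T., Low, M.G., Xia, Y., 2013. Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41.

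Chan, K.S., Tong, H., Stenseth, N.C., 2004. Testing for common structures in a panel of threshold models. *Biometrics* 60.

Chudik, A., Mohaddes, K., Pesaran, M.H., Raissi, M., 2017. Is there a debt-threshold effect on output growth? *Review of Economics and Statistics* 99.

Ditzen, J., Karavias, Y., Westerlund, J., 2026. Threshold regression for fixed-T panel data with interactive fixed effects. arXiv:2606.12184.

Doukhan, P., 1994. *Mixing: Properties and Examples*. Springer.

Dümbgen, L., 2003. Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Feldman, V., McMillan, A., Talwar, K., 2021. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. *IEEE Symposium on Foundations of Computer Science*.

Galvao, A.F., Hounyo, U., Lin, J., 2026. Quantiles of heterogeneous coefficients in observed populations. arXiv:2605.01923.

Hansen, B.E., 1999. Threshold effects in non-dynamic panels: estimation, testing, and inference. *Journal of Econometrics* 93.

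Jiang, P., Kurozumi, E., 2023. A new test for common breaks in heterogeneous panel data models. *Econometrics and Statistics*.

Jochmans, K., Weidner, M., 2024. Inference on a distribution from noisy draws. *Econometric Theory* 40.

Joseph, L., Wolfson, D.B., 1993. Maximum likelihood estimation in the multi-path change-point problem. *Annals of the Institute of Statistical Mathematics* 45.

Lewbel, A., Schennach, S.M., 2007. A simple ordered data estimator for inverse density weighted expectations. *Journal of Econometrics* 136.

Manner, H., Otto, S., 2026. CUSUM tests of common-break models. arXiv:2612.24098.

Miao, K., Li, K., Su, L., 2020. Panel threshold models with interactive fixed effects. *Journal of Econometrics* 219.

Miao, K., Su, L., Wang, W., 2020. Panel threshold regressions with latent group structures. *Journal of Econometrics* 214.

Oka, T., Perron, P., 2018. Testing for common breaks in a multiple equations system. *Journal of Econometrics* 204.

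Okui, R., Yanagi, T., 2019. Panel data analysis with heterogeneous dynamics. *Journal of Econometrics* 212.

Pesaran, M.H., 2006. Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74.

Priestley, M.B., Chao, M.T., 1972. Non-parametric function fitting. *Journal of the Royal Statistical Society, Series B* 34.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
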